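# Universality and Hardness of Bilevel Hyperparameter Optimization for Nonlinear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning the hyperparameters $C$ and $\gamma$ of a Gaussian-kernel support vector machine (SVM) by cross validation is a bilevel program. Methods that reformulate it as a mathematical program with equilibrium constraints (MPEC) aim at C-stationary points. We show that this problem is universal. Every efficiently computable smooth function of two variables that is bounded below by a positive constant is, up to an error $\varepsilon$ and a change of units for $C$, the cross-validation loss of a data set whose size is polynomial in the description of the function and in $\log(1/\varepsilon)$. The approximation also holds for every gradient that the MPEC multipliers can produce. Consequently, it is PLS-hard to find any C-stationary point that beats the constant classifiers, even with a constant tolerance. Finding a C-stationary point in the fixed box $[2,3]\times[1,2]$ is CLS-hard, and finding a local minimizer on a fine grid is PLS-complete. For the linear kernel, an exact local minimizer can be found in polynomial time.

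**Keywords:** support vector classification, bilevel optimization, cross validation, C-stationarity, universality, PLS, CLS

## 1 Introduction

An SVM with a Gaussian kernel has two hyperparameters, the penalty $C$ and the kernel parameter $\gamma$. They are usually selected by $k$-fold cross validation. This is a bilevel program, in which a leader chooses $(C,\gamma)$ and $k$ followers solve convex training problems.

The bilevel approach was developed for the linear kernel by Bennett et al. (2006), Kunapuli et al. (2008) and Li et al. (2022). Coniglio et al. (2023) extended it to the Gaussian kernel. They derive an MPEC from the dual training problems, study its qualification conditions, and apply the relaxation method of Scholtes (2001) to approach C-stationary points. Gao et al. (2023) propose another local method. There are reasons to hope for efficiency: the leader has only two variables, and the loss surfaces observed in experiments are smooth and nearly unimodal (Huang and Li, 2023).

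Known complexity results do not decide the matter. SVM solution paths can have exponentially many pieces (Gärtner et al., 2012), but a local method need not follow a path. Bolte et al. (2024) prove universality and hardness results for general polynomial bilevel programs. Prokopyev and Ralphs (2024) prove hardness of local optimization for bilevel linear programs with many leader variables, whereas one leader variable allows a local optimum to be found in polynomial time (Sugishita and Carvalho, 2025). In two variables, stationarity is hard when the objective is an arbitrary program (Fearnley et al., 2023; Hollender and Zampetakis, 2023). In SVM tuning, however, the kernel, the loss and the constraints are all prescribed, and only the data can vary.

### 1.1 Aim and scope of the paper

We address the following question:

> *Does the structure of the Gaussian SVM restrict its cross-validation loss enough for stationary hyperparameters to be found efficiently?*

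The answer is negative. We construct data sets whose dual variables evaluate a prescribed network of rectified linear units, with inputs determined by $C$ and $\gamma$. The main difficulty is to control all MPEC multipliers, in all splits, including at points where strict complementarity fails. A single uncontrolled multiplier could create a stationary point that is easy to find.

Three ideas come from earlier work. Exponentially decreasing gate weights go back to Krentel (1990). Our network adapts the mesa construction that Fearnley et al. (2024) use for nonconvex quadratic programs, which combines bit extraction with a maximum over four sublattices. Their construction preserves approximate KKT points, while our version approximates the gradient itself. The expansion of the Gaussian kernel around a linear one is that of Keerthi and Lin (2003). A universality result of a different kind, for the values of neural-network losses on slices of weight space, is due to Czarnecki et al. (2019).

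### 1.2 Main contributions of the paper

For every fixed number $k\ge2$ of folds, we prove the following.

1. The cross-validation loss is universal, in values and gradients, with data sets of polynomial size (Theorem 7). Up to an affine change of the loss, this also holds on any fixed box with $C>1$ (Theorem 8).
2. Finding an approximately C-stationary point that beats the constant classifiers is PLS-hard (Theorem 14). On a fixed box, finding any C-stationary point is CLS-hard (Theorem 15).
3. Local minimization on a fine grid is PLS-complete (Theorem 16). For the linear kernel, exact local minimization takes polynomial time (Proposition 17).

Here PLS is the class of polynomial local search problems, and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. Neither class is believed to be solvable in polynomial time.

### 1.3 Structure of the paper

Section 2 sets up the problem and Section 3 states the universality theorems. Sections 4 and 5 construct the networks and the data sets. Section 6 derives the complexity results and Section 7 concludes. The longer proofs are in the appendices.

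## 2 Mathematical Formulation of the Problem

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The all-one vector is $\mathbf 1$, and the $e_i$ are orthonormal vectors.

### 2.1 Cross validation and the MPEC reformulation

Labelled points $(X_j,y_j)\in\mathbb Q^l\times\{\pm1\}$, $j\in[N]$, are divided into $k$ folds of equal size. Split $i$ validates on fold $i$ and trains on the other points, which are assumed to contain both labels. Let $K(X,Y)=\exp(-\gamma\|X-Y\|^2)$, with reproducing kernel Hilbert space $\mathcal H$. Within a split, whose index we suppress, put
$$w=\sum_j\alpha_jy_jK(X_j,\cdot),\qquad f=w+b,\qquad s_j=y_jf(X_j)-1,$$
where $j$ ranges over the training set. Let $Q_{ij}=y_iy_jK(X_i,X_j)$. The optimality conditions of the training problem are
$$y^\top\alpha=0,\qquad 0\le\alpha\perp s+\sigma\ge0,\qquad 0\le\sigma\perp C\mathbf 1-\alpha\ge0.\tag{1}$$
If $f^{(j)}$ denotes the classifier of the split that validates on point $j$, the tuning problem is
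$$\min\ F:=\frac1N\sum_{j\in[N]}\big(1-y_jf^{(j)}(X_j)\big)_+\quad\text{s.t. } C,\gamma\ge0\text{ and (1) in every split.}\tag{MPEC-BHO}$$
The *cross-validation loss* $\Phi(C,\gamma)$ is the minimum of $F$ for fixed $(C,\gamma)$. If each fold has equally many points of each label, the best constant classifier has loss $1$. In that case $F\ge1$ whenever $C=0$ or $\gamma=0$.

The primal and dual training objectives are $\mathcal P(w,b)=\frac12\|w\|^2+C\sum_j(-s_j)_+$ and $\mathcal D(\alpha)=\mathbf 1^\top\alpha-\frac12\alpha^\top Q\alpha$. If $\alpha^0$ is dual feasible, with associated function $w^0$, then for all $(w,b)\in\mathcal H\times\mathbb R$,
$$\mathcal P(w,b)-\mathcal D(\alpha^0)=\tfrac12\|w-w^0\|^2+\sum_j\big(\alpha_j^0s_j+C(-s_j)_+\big).\tag{2}$$
Every term on the right is nonnegative. In particular, the optimal $w$ is unique.

### 2.2 Hypergradients and variations

**Definition 1.** *At a feasible point with $C,\gamma>0$, let $F_\omega$ be obtained from $F$ by replacing each hinge with its linearization along some subgradient. Put*
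$$\mathbb L=F_\omega+\sum_{\text{splits}}\Big(\mu\,y^\top\alpha-p^\top(s+\sigma)-\zeta^\top\alpha-\chi^\top(C\mathbf 1-\alpha)-\pi^\top\sigma\Big).$$
*Suppose that the multipliers of inactive inequalities vanish, that $p_j\zeta_j\ge0$ and $\chi_j\pi_j\ge0$ for all $j$, and that $\nabla_{\alpha,\sigma,b}\mathbb L=0$. Then $h=(h_C,h_\gamma)=\nabla_{C,\gamma}\mathbb L$ is called a* hypergradient.

Such a point is C-stationary exactly when $0$ is a hypergradient. M-stationary and strongly stationary points are C-stationary, so our hardness results cover them too.

**Definition 2.** *An index $j$ is* free *if $0<\alpha_j<C$. A feasible point with $C,\gamma>0$ is* regular *if every split has a free index, no labelled point occurs twice in the data, and no validation point has $y_jf(X_j)=1$.*

*Given a direction $(C',\gamma')$ and a pair $(\alpha',b')$ for each split, let primes on other quantities denote derivatives computed by the chain rule. Put $\delta_j=\alpha'_j-C'$ if $\alpha_j=C$, and $\delta_j=\alpha_j'$ otherwise. The pairs form a* variation *if, in every split,*
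$$y^\top\alpha'=0,\qquad\delta_j=0\text{ if }s_j\ne0,\qquad s'_j=0\text{ if $j$ is free},\qquad\delta_js_j'\le0\text{ for all }j.\tag{3}$$

**Proposition 3.** *The following statements hold at a regular point.*

(i) *It is the only feasible point with its hyperparameters.*

(ii) *For every hypergradient $h$ and every direction, some variation has $F'=h_CC'+h_\gamma\gamma'$.*

(iii) *Near this point, $(\alpha,b)$ is a Lipschitz function of $(C,\gamma)$. Where it is differentiable, its directional derivatives are variations.*

(iv) *If $(C,\gamma)$ is a local minimizer of $\Phi$, the point is C-stationary.*

**Remark 4.** In their objective, Coniglio et al. (2023) express the bias as a weighted average over free indices. This average equals $b-\sum_j\Omega_jy_js_j$, with normalized weights $\Omega_j$ that vanish when $\alpha_j\in\{0,C\}$. If the weights are smooth, then by (3) each product $\Omega_js_j$ and all its variations vanish at a regular point. Our results therefore apply to that form of the objective as well.

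## 3 Universality of the Cross-Validation Loss

Fix a box $\mathcal B=[c_1,c_2]\times[\gamma_1,\gamma_2]\subset(0,\infty)^2$ with rational corners and nonempty interior. We write $\xi=(c,\gamma)$ for its points.

**Definition 5.** *A* target of size $\ell$ *is a $C^1$ function $g$ on $\mathcal B$ such that $|g|$, $\|\nabla g\|$ and the Lipschitz constant of $\nabla g$ are at most $2^\ell$. It is given by a program of length at most $\ell$ that computes $g$ and $\nabla g$ to $q$ bits at any rational point, in time bounded by a fixed polynomial in $\ell$, $q$ and the size of the point.*

Below, *efficiently* means in time polynomial in $\ell$ and $\log(1/\varepsilon)$.

**Definition 6.** *A data set* reproduces $g$ at scale $\lambda$ with accuracy $\varepsilon$ *if the following conditions hold.*

(a) *For each $\xi\in\mathcal B$, the feasible point with hyperparameters $(\lambda c,\gamma)$ is unique and regular.*

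(b) *The function $\xi\mapsto\Phi(\lambda c,\gamma)-g(\xi)$ is bounded in absolute value by $\varepsilon$ and is $\varepsilon$-Lipschitz on $\mathcal B$.*

(c) *Every hypergradient at these points satisfies $\|(\lambda h_C,h_\gamma)-\nabla g(\xi)\|\le\varepsilon$.*

**Theorem 7.** *Fix a rational $g_0\in(0,1]$. Given a target $g\ge g_0$ and $\varepsilon>0$, one can efficiently compute an integer $\lambda$ and a data set that reproduces $g$ at scale $\lambda$ with accuracy $\varepsilon$.*

The loss is not rescaled in this theorem, but $\lambda$ is exponentially large. One can instead keep $C$ bounded and rescale the loss.

**Theorem 8.** *Suppose $c_1>1$. Given a target $g\ge1$ and $\varepsilon>0$, one can efficiently compute a rational $\beta>0$ and a data set that reproduces $1+\beta g$ at scale $1$ with accuracy $\beta\varepsilon$.*

From now on, directions satisfy $\|(c',\gamma')\|=1$ and $C'=\lambda c'$. By Proposition 3 and Rademacher's theorem, a data set reproduces $g$ as soon as its feasible points over $\mathcal B$ are regular and
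$$|F-g|\le\varepsilon,\qquad|F'-g'|\le\varepsilon\quad\text{for every variation.}\tag{4}$$
This is what we shall prove.

**Remark 9.** Regularity is an open condition on the data, and the conditions (3) are preserved under limits. Variations are locally bounded, because the only variation in direction zero is zero (Appendix A). By compactness, (4) persists with $2\varepsilon$ under all sufficiently small perturbations of the data. Universality thus does not depend on the exact symmetries used below.

## 4 Networks with Stable Derivatives

Let $\tau=c\,\psi(\gamma)$, where either $\psi(\gamma)=\gamma$, or $\psi(\gamma)=2e^{-\gamma d^2}$ for a fixed integer $d$. Put
$$x(\xi)=(x_0,x_1,x_2)=(1,\ \tau,\ \tau e^{-\gamma}).$$
A *network* with $n$ gates consists of a strictly lower triangular matrix $A\in\mathbb Q^{n\times n}$ and a matrix $B\in\mathbb Q^{n\times3}$. It computes the solution $z(\xi)$ of $z=(Az+Bx)_+$. We write $L=I-A$.

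Given $\nu>0$, an *admissible derivative* is a solution of
$$z'=\Theta(Az'+Bx'),\qquad\Theta=\operatorname{diag}(\theta),\quad\theta\in[0,1]^n,$$
where $\theta_i=1$ if $(Az+Bx)_i>\nu$ and $\theta_i=0$ if $(Az+Bx)_i<-\nu$. Thus a gate near its kink may use any slope in $[0,1]$.

**Proposition 10.** *Fix $\bar m>0$. Given a target $g\ge1$ and $\varepsilon>0$, one can efficiently compute a network and rationals $\nu,\varsigma>0$ such that, on $\mathcal B$ and for every admissible derivative,*
$$\sum_iz_i\le\bar m,\qquad z_n>\nu,\qquad|z_n/\varsigma-g|\le\varepsilon,\qquad|z_n'/\varsigma-g'|\le\varepsilon.$$

The data sets will depend on two further parameters $\eta$ and $\rho$. All estimates are uniform on $\mathcal B$, and "poly" denotes a polynomial in $\ell$ and $\log(1/\varepsilon)$.

- $O(\cdot)$ hides a factor $2^{\rm poly}$ that is independent of $\eta$ and $\rho$.
- $O_\eta(\cdot)$ hides a factor $(2/\eta)^{\rm poly}$ that is independent of $\rho$.

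We first choose $\eta$ so that the $O(\eta)$ terms are as small as required. We then choose $\rho$ so that the $O_\eta(\rho)$ terms are at most $\eta$. Both parameters can be powers of two with polynomially bounded exponents.

For functions of $\xi$ and of a vector of unknowns, the symbol $\simeq$ means that their difference is affine in the unknowns, with coefficients of $C^1(\mathcal B)$-norm $O(\eta)$.

**Lemma 11.** *Take a network from Proposition 10. Let $S(a,\xi)\simeq La-Bx(\xi)$, and suppose that $0\le a\perp S(a,\xi)\ge0$. Then $a=z+O(\eta)$.*

*Suppose further that $a_i'=0$ when $S_i>0$, that $S_i'=0$ when $a_i>0$, and that each remaining index satisfies $a'_iS_i'\le0$ or $S'_i=O(\eta)$. Then $a'=z'+O(\eta)$ for some admissible derivative $z'$.*

## 5 Construction of the Data Sets

### 5.1 Large values of $C$

Let $\lambda=1/(4\rho^2)$ and $\psi(\gamma)=\gamma$, so that $\tau=4\gamma\rho^2C$.

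A *dipole* $(t,u)$, with $t$ a scalar and $u$ a nonzero vector, is the pair of points $X^\pm=(t,\pm\rho u)$ with labels $\pm1$. A *block* consists of two lists $P$ and $V$ of dipoles, with at most one dipole in the block having $t\ne0$.

Given blocks with $N_0$ dipoles in total, take $k$ copies of each block and place all copies in mutually orthogonal coordinate subspaces. The $i$th copy of a block puts $P$ in fold $i$ and $V$ in fold $i+1$ (mod $k$). Every fold then consists of $N_0$ dipoles.

Define $\kappa_{ij}=K(X_i^+,X_j^+)-K(X_i^+,X_j^-)$. This vanishes for dipoles in different copies. Within a copy,
$$\kappa_{ij}=2e^{-\gamma(t_i-t_j)^2}e^{-\gamma\rho^2(\|u_i\|^2+\|u_j\|^2)}\sinh\big(2\gamma\rho^2\langle u_i,u_j\rangle\big).\tag{5}$$
Let $\alpha^P$ minimize $\frac12\alpha^\top\kappa\alpha-\mathbf 1^\top\alpha$ over $[0,C]^P$, and put $f^P_i=\sum_{j\in P}\kappa_{ij}\alpha^P_j$. Define $f^V$ in the same way. The *excess* of the block is
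$$\mathcal E=\sum_{i\in V}\big((1-f_i^P)_+-1\big)+\sum_{i\in P}\big((1-f_i^V)_+-1\big).$$

**Proposition 12.** *For all $C,\gamma>0$, we have $\Phi=1+N_0^{-1}\sum_{\rm blocks}\mathcal E$.*

**Proof** In each split, solve the reduced problem above on the training dipoles of each copy. Give both points of a dipole the resulting multiplier, and put $b=0$. This satisfies (1). The unique optimal $w$ takes opposite values at the two points of every dipole. The validation loss is therefore convex and even in $b$, so $b=0$ minimizes it. Summing over the splits gives the formula. ■

We use two kinds of blocks. Fix an integer $R$ with $R^2\ge2\max\{\tau,1/\tau\}$ on $\mathcal B$.

**Pair blocks.** The block $(r,t,\pm)$ has $P=\{(0,r)\}$ and $V=\{(t,\pm r)\}$. Here $r>0$ is a rational constant and $t\in\{0,\eta,1,2\}$. The case $(r,0,+)$ is excluded. By (5),
$$\mathcal E=\mp2e^{-\gamma t^2}m_r,\qquad m_r:=\min\{1,\ C(1-e^{-4\gamma\rho^2r^2})\}.\tag{6}$$

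**The circuit block.** Take a network from Proposition 10 with $\bar m=1/(2R^2)$. Define
$$u_0=Re_0,\qquad u_{n+1}=e_{n+1}/R,\qquad u_{n+2}=e_{n+2}/R,$$
$$u_i=u_0+\sum_{j=1}^i\eta^{2i-j}L_{ij}e_j-\eta^{2i}R\,(B_{i0}e_0+B_{i1}e_{n+1}+B_{i2}e_{n+2}),\qquad i\in[n].$$
The list $P$ consists of the *anchor* $(0,u_0)$, the *gates* $(0,u_i)$ for $i\in[n]$, and the *sources* $(0,u_{n+1})$ and $(1,u_{n+2})$. The anchor will be free and will supply the input $1$. The sources will stay at their upper bounds and supply $\tau$ and $\tau e^{-\gamma}$.

Let $M_0$ and $M_1>0$ be rationals of polynomial size with $M_0+M_1z_n\ge2$ on $\mathcal B$. Put $u_*=M_0u_0+M_1\eta^{-n}e_n$ and $V=\{(0,u_*),(0,-u_*)\}$. The block has $n+5$ dipoles.

For a variation, write $F'=(kN_0)^{-1}\sum_{\rm copies}\mathcal E'$, where $\mathcal E'$ collects the validation terms of one copy.

**Proposition 13.** *Consider the data set formed from the circuit block and polynomially many pair blocks. Its feasible points over $\mathcal B$ are regular, and the following statements hold for every variation and every copy.*

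(i) *The circuit block has $\mathcal E=M_0-1+M_1z_n+O(\eta)$ and $\mathcal E'=M_1z_n'+O(\eta)$ for some admissible derivative. Moreover, $\mathcal E\ge0$ for all $C,\gamma>0$, including those outside the box.*

(ii) *For a pair block, $|\mathcal E'|$ is bounded by a constant that depends only on $r$ and $\mathcal B$.*

(iii) *The pair block $(R,\eta,+)$ has $\mathcal E=-2+O(\eta)$ and $\mathcal E'=O(\eta)$.*

**Proof of Theorem 7** Assume $\varepsilon\le g_0$. Apply Proposition 10 to $g/g_0$ with accuracy $\varepsilon/2$, and put $\hat g=g_0z_n/\varsigma\ge g_0/2$. Use the circuit block and $J=\lceil(n+6)/g_0\rceil$ blocks $(R,\eta,+)$, so that $N_0=n+5+2J$.

Choose $M_0=-(n+4)$ and $M_1=N_0g_0/\varsigma$. Then $M_0+M_1z_n=N_0\hat g-(n+4)\ge2$. Propositions 12 and 13 give
$$F=1+\frac{N_0\hat g-(n+5)-2J}{N_0}+O(\eta)=\hat g+O(\eta).$$
Up to $O(\eta)$, the number $F'$ is an average of $k$ admissible derivatives of $\hat g$. Hence (4) holds. ■

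### 5.2 Bounded values of $C$

Now let $\lambda=1$ and $c_1>1$. Fix a positive integer $d$ with $\bar\alpha(\gamma):=(1-e^{-4\gamma d^2})^{-1}<c_1$ on $[\gamma_1,\gamma_2]$, and let $\psi(\gamma)=2e^{-\gamma d^2}$.

Apply Proposition 10 to $\gamma_2g/\gamma$, with $\bar m=1/8$ and accuracy a small constant multiple of $\varepsilon$. Prepend a constant gate $z_1=1/2$, and rewrite each other constant term $B_{i0}$ as $1/2+(2B_{i0}-1)z_1$. If necessary, append a gate that copies the last one, so that $n$ is even. The output and its admissible derivatives are unchanged. Now $B_{i0}=1/2$ for all $i$, and $\sum_iz_i\le3/4$. Put
$$v_i=\sum_{j=1}^i\eta^{2i-j}L_{ij}e_j-\eta^{2i}(B_{i1}e_{n+1}+B_{i2}e_{n+2}).$$

Write points as $(t_1,t_2,v)$. Fold 1 consists of the following $n+6$ points:

- the *anchors* $X_0=(d,0,0)$ with label $+1$ and $X_-=(-d,0,0)$ with label $-1$;
- the *gates* $X_i=(d,0,\rho v_i)$, $i\in[n]$, with label $+1$;
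- the *sources* $(0,0,\pm\rho e_{n+1})$ and $(0,1,\pm\rho e_{n+2})$, with labels $\pm1$.

Fold 2 contains $X_*=(d,0,\rho\eta^{n+1}e_n)$ once with each label. Fill folds $2,\dots,k$ up to $n+6$ points with *padding pairs* $(0,0,\pm de)$, labelled $\pm1$, using a new coordinate vector $e$ for each pair. Appendix C shows that this data set proves Theorem 8.

## 6 Applications to Scholtes' Relaxation Method and to Grid Search

We use two known results. In both, $G$ and $\nabla G$ are given by polynomial-time programs, $\nabla G$ is promised to be $\Lambda$-Lipschitz, and the numbers $\Lambda\ge1$ and $\varepsilon_0\in(0,1)$ are given in binary.

- **(H1)** For $G:\mathbb R^2\to[-1,1]$, finding $x$ with $\|\nabla G(x)\|\le\varepsilon_0$ is PLS-hard (Hollender and Zampetakis, 2023, Theorem 3.1).
- **(H2)** For a $\Lambda$-Lipschitz $G:[0,1]^2\to\mathbb R$, finding an $\varepsilon_0$-KKT point is CLS-hard (Fearnley et al., 2023, Theorem 4.1). This is a point with $\partial_iG(x)\le\varepsilon_0$ whenever $x_i>0$, and $\partial_iG(x)\ge-\varepsilon_0$ whenever $x_i<1$.

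### 6.1 Hardness of C-stationarity

**Theorem 14.** *The following problem is PLS-hard. The input is a data set with balanced folds, a precision $\varepsilon_1>0$ in binary, and a starting point with $\Phi\le0.99$. The task is to approximate, with relative error $\varepsilon_1$, the hyperparameters of some feasible point that has $F<1$ and a hypergradient with*
$$\|(Ch_C,\gamma h_\gamma)\|\le1.$$
*The same holds with Clarke subgradients of $\Phi$ in place of hypergradients, and hence for local minimizers with $\Phi<1$. Every instance in the reduction has a global minimizer, which is C-stationary and has $F<1$.*

**Proof** Take an instance of (H1). Let $\mathcal B=[\frac1{20},250]\times[\frac1{25},4]$ and $g(\xi)=\frac32+\frac12G(T\xi)$, where the integer $T$ is chosen below. Apply Proposition 10 with accuracy $1/100$. Use the circuit block with $M_0=1$ and $M_1=(n+5)/\varsigma$. Add $n+5$ groups of twenty pair blocks, each group consisting of
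$$1\times(3,0,-),\qquad3\times(\tfrac13,0,-),\qquad8\times(1,1,+),\qquad8\times(1,2,-).$$
Then $N_0=41(n+5)$. By Proposition 12 and (6), for all $C,\gamma>0$,
$$\Phi=1+\frac{2H+\hat g}{41},\qquad H=m_3+3m_{1/3}-8(e^{-\gamma}-e^{-4\gamma})m_1.$$
Here $\hat g$ is the excess of the circuit block divided by $n+5$. It is nonnegative everywhere and at most $2.1$ on $\mathcal B$.

We first locate the points with $\Phi<1$. They have $H<0$. Since $m_3\ge m_1>0$, this forces $8(e^{-\gamma}-e^{-4\gamma})>1$, so $\frac1{24}<\gamma<3$. In this range $m_r=\min\{1,r^2\tau(1+O(\rho^2))\}$.

Since $8(e^{-\gamma}-e^{-4\gamma})<4$ for all $\gamma$, we also have $m_3+3m_{1/3}<4m_1$. If $m_3<1$, then $m_3\ge8m_1$, which is impossible. So $m_3=1$, and it follows that $m_1>\frac14$ and $m_{1/3}<1$. Thus $\frac14<\tau<10$, and
$$\Phi(\lambda c,\gamma)<1\quad\Longrightarrow\quad\xi\in(\tfrac1{12},240)\times(\tfrac1{24},3)\subset\operatorname{int}\mathcal B.\tag{7}$$
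At $\xi=(2,\frac12)$ we have $H<-1.4$ and hence $\Phi<0.99$. This gives the starting point. By (7) and continuity on $\mathcal B$, a global minimizer exists. It is C-stationary by Proposition 3(iv).

Proposition 13 gives $|F'-g'/41|\le K_0$ on $\mathcal B$ for every variation. The constant $K_0$ is absolute, and in particular it does not depend on $T$. By Proposition 3, every hypergradient and every Clarke subgradient satisfies $\|(\lambda h_C,h_\gamma)-\nabla g/41\|\le K_0$.

A point as in the theorem lies over $\mathcal B$, so it has $\|(\lambda h_C,h_\gamma)\|\le25$. Therefore
$$\|\nabla G(T\xi)\|\le82(25+K_0)/T.$$
Choose $T=\lceil164(25+K_0)/\varepsilon_0\rceil$ and $\varepsilon_1=\varepsilon_0/(600T\Lambda)$. The output yields a point $\hat\xi$ with $\|\hat\xi-\xi\|\le251\varepsilon_1$. Then $T\hat\xi$ solves (H1). ■

The condition $F<1$ excludes only hyperparameters that do no better than a constant classifier. On a fixed box, no such condition is needed.

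**Theorem 15.** *Restrict $(C,\gamma)$ to $\mathcal B=[2,3]\times[1,2]$, with normal cone $N_{\mathcal B}$. Given a data set and $\varepsilon_1>0$ in binary, it is CLS-hard to find a point within distance $\varepsilon_1$ of some $\xi\in\mathcal B$ at which a hypergradient satisfies $\operatorname{dist}(-h,N_{\mathcal B}(\xi))\le\varepsilon_1$.*

Coniglio et al. (2023, Corollary 31) identify the limits of Scholtes' method as C-stationary points. Theorems 14 and 15 show that neither this method nor any other reaches such points in polynomial time, in the senses stated, unless PLS or CLS, respectively, is solvable in polynomial time.

### 6.2 Grid search and the linear kernel

**Theorem 16.** *The following problem is PLS-complete. The input is a data set, a rational box in $(0,\infty)^2$, a starting point $(C_0,\gamma_0)$ in it, and numbers $\Delta,\varepsilon_1>0$ in binary. The task is to find $(C,\gamma)$ in the box with $\Phi(C,\gamma)\le\Phi(C_0,\gamma_0)+\varepsilon_1$, such that no neighbour $(C\pm\Delta,\gamma)$ or $(C,\gamma\pm\Delta)$ in the box lowers $\Phi$ by more than $\varepsilon_1$.*

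The linear kernel behaves differently. The next result is an SVM analogue of the one-variable theorem of Sugishita and Carvalho (2025).

**Proposition 17.** *For the kernel $K(X,Y)=\langle X,Y\rangle$ and any rational $C_0\ge0$, one can compute in polynomial time an exact local minimizer $C$ of $\Phi$ on $[0,\infty)$ with $\Phi(C)\le\Phi(C_0)$.*

## 7 Conclusion and Future Work

The cross-validation loss of the Gaussian SVM can reproduce any efficiently computable smooth landscape, together with its gradient. Passing from the linear kernel to the Gaussian kernel adds one hyperparameter, and it turns local tuning from a polynomial-time problem into a PLS-hard one.

These are worst-case results. Our data sets have growing dimension and contain exponentially close points. We do not know whether hardness persists in fixed dimension or under random perturbations of inverse-polynomial size. We have also proved completeness only for the grid problem, and leave open the membership questions corresponding to Theorems 14 and 15.

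## Appendix A. Proofs for Section 2

### Proof of Proposition 3

Two coincident points with opposite labels cannot both have $s_j=0$. At a regular point, the training points with $s_j=0$ are therefore distinct, and $Q$ is positive definite on them.

Consider a variation in direction zero. Then $\alpha'=\delta$ is supported on these points, and
$$\alpha'^\top Q\alpha'=\sum_j\delta_js_j'\le0.$$
Thus $\alpha'=0$, and a free index gives $b'=0$. So the only variation in direction zero is zero.

(i) By (2), $w$ is unique, and every primal solution has $s_j=0$ at our free index. This determines $b$, and hence $s$ and $\sigma=(-s)_+$. The sign of $s_j$ determines $\alpha_j$ when $s_j\neq0$. Positive definiteness determines the remaining $\alpha_j$.

(ii) Put $r=\zeta-\chi$. Stationarity of $\mathbb L$ in $(\sigma,\alpha,b)$ means
$$\pi=-p,\qquad r=\nabla_\alpha F+\mu y-Qp,\qquad\partial_bF=y^\top p.$$
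It follows that $p_j=0$ if $s_j\ne0$, that $r_j=0$ if $j$ is free, and that $p_jr_j=p_j\zeta_j+\pi_j\chi_j\ge0$. Also, $h_C$ is the sum of the $r_j$ with $\alpha_j=C$, over all splits.

Choose $\theta_j\in[0,1]$ such that $(p_j,r_j)$ is a multiple of $(\theta_j,1-\theta_j)$. We can take $\theta_j=0$ when $s_j\neq0$ and $\theta_j=1$ when $j$ is free. Consider the square linear system
$$y^\top\alpha'=0,\qquad(1-\theta_j)\delta_j+\theta_js_j'=0\quad\text{for all }j.$$
Its solutions are variations, so it is nonsingular. Its solution satisfies $r_j\delta_j+p_js_j'=0$ for all $j$. Substituting the stationarity equations into the chain rule gives
$$F'=h_CC'+h_\gamma\gamma'+\sum_{\rm splits}(r^\top\delta+p^\top s')=h_CC'+h_\gamma\gamma'.$$

(iii) Feasible points are locally bounded, because $|b|>1+\|w\|$ would contradict $y^\top\alpha=0$. By (i) and closedness of the feasible set, the feasible points at nearby hyperparameters are close to the given one. They are therefore regular, unique, and continuous in $(C,\gamma)$.

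Each of them solves a nonsingular linear system, determined by which indices are zero, free, or at the upper bound. So $(\alpha,b)$ is a continuous selection of finitely many smooth functions, and hence locally Lipschitz (Scholtes, 2012, Section 4.1). At a point of differentiability, a free index has $s'_j=0$. Any other index has $\delta_j=0$, since $\alpha_j$ or $C-\alpha_j$ is at a minimum. This gives (3).

(iv) The Fritz John conditions of Scheel and Scholtes (2000) give multipliers with the sign and support properties of Definition 1, and a weight $\lambda_0\ge0$ on $F$, not all zero, for which the full gradient of the Lagrangian vanishes.

Suppose $\lambda_0=0$. Then $r=\mu y-Qp$ and $y^\top p=0$, so $0\le p^\top r=-p^\top Qp$. Hence $p=\pi=0$. A free index gives $\mu=0$, so $r=0$. As $\zeta$ and $\chi$ have disjoint supports, both vanish. This contradiction shows that $\lambda_0>0$. □

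## Appendix B. Proofs for Section 4

### Proof of Proposition 10

We may freely form linear combinations of inputs and earlier gates. We implement
$$\min\{a,b\}=a-(a-b)_+,\qquad\max\{a,b\}=a+(b-a)_+.$$
An admissible derivative of either expression is a convex combination of $a'$ and $b'$. It gives no weight to an argument that loses by more than $\nu$.

Let $U(\xi)$ be a fixed invertible rational affine image of $(x_1,x_2)$ with $U(\mathcal B)\subset[\frac14,\frac34]^2$. The map $U$ is a diffeomorphism from $(0,\infty)^2$ onto an open set, because $\gamma=\log(x_1/x_2)$ and $c=x_1/\psi(\gamma)$.

Let $M$ be a sufficiently large constant multiple of $2^\ell$. Let $\Delta=2^{-q}$ be such that $M\Delta$ is a sufficiently small constant multiple of $\min\{\varepsilon,1\}$. Put $\nu=M\Delta^2/2$, so that $\nu<\Delta/8$.

*Step 1: tangent planes.* For each $o\in\Delta\mathbb Z^2\cap[0,1]^2$, one can efficiently compute an affine function $\mathcal A_o$ with dyadic coefficients such that
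$$|\mathcal A_o(U(\xi))-g(\xi)|\le M\Delta^2,\qquad\|\nabla(\mathcal A_o\circ U)(\xi)-\nabla g(\xi)\|\le M\Delta\tag{8}$$
whenever $\xi\in\mathcal B$ and $\|U(\xi)-o\|_\infty\le\Delta$.

To do so, approximate $U^{-1}(o)$ within $\Delta$ and project onto $\mathcal B$. The resulting point lies within a constant multiple of $\Delta$ of every such $\xi$. Match the value and gradient of $g$ there, up to $\Delta^2$, and apply Taylor's theorem on $\mathcal B$. If no such $\xi$ exists, the computation is cut off at the same time bound and may return arbitrary coefficients in the same binary format.

A NAND circuit of polynomial size therefore computes the bits of the coefficients from the bits of $o$.

*Step 2: distances.* For $\iota\in\{0,1\}^2$, let $D_\iota$ be the $\ell_\infty$-distance from $U$ to the lattice $2\Delta\mathbb Z^2+\Delta\iota$. Starting from $U_i-\Delta\iota_i$, the maps $Y\mapsto\min\{Y,2^{-j}-Y\}$, for $j=0,\dots,q-1$, compute the distance in coordinate $i$. One maximum then gives $D_\iota$. Every admissible derivative satisfies $|D_\iota'|\le\|U'\|_\infty$.

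*Step 3: bits.* Let $\operatorname{st}(r)=(r+\frac12)_+-(r-\frac12)_+$. For $|r|\ge1$, this is the indicator of $r>0$, and all its admissible derivatives vanish.

Suppose that $D_\iota\le7\Delta/8$, and let $o$ be the nearest point of the lattice. Then $Y=U_i-\Delta\iota_i+\Delta$ has distance at least $\Delta/8$ from $2\Delta\mathbb Z$. Its binary digits are therefore
$$d_j=\operatorname{st}\Big(\tfrac8\Delta\Big(Y-\sum_{m<j}2^{-m}d_m-2^{-j}\Big)\Big),\qquad j\in[q-1],$$
and $o_i=\Delta\iota_i+\sum_j2^{-j}d_j$.

The NAND of bits $d$ and $\tilde d$ is $\operatorname{st}(3-2d-2\tilde d)$. The product of a bit $d$ and $U_i$ is $(U_i+d-1)_+$, and the argument of this gate has absolute value at least $\frac14$.

We thus obtain a network function $E_\iota$ with the following property: when $D_\iota\le7\Delta/8$, it equals $\mathcal A_o(U)$, and its only admissible derivative is $(\mathcal A_o\circ U)'$. From the weights, compute a bound $\bar K\le2^{\rm poly}$ on $|E_\iota|$ that is valid on all of $\mathcal B$.

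*Step 4: selection.* Put
$$\Psi_\iota=E_\iota-32M\Delta\,D_\iota-\frac{8\bar K}\Delta\Big(D_\iota-\frac{3\Delta}4\Big)_+.$$
By (8) and the choice of $\bar K$, the following statements hold.

- Some $\iota$ has $D_\iota\le\Delta/2$, and for it $\Psi_\iota\ge g-17M\Delta^2$.
- If $D_\iota<5\Delta/8$, then $\Psi_\iota\le g+M\Delta^2$.
- If $5\Delta/8\le D_\iota\le7\Delta/8$, then $\Psi_\iota\le g-19M\Delta^2$.
- If $D_\iota>7\Delta/8$, then $\Psi_\iota\le0\le g-19M\Delta^2$.

Compute $\max_\iota\Psi_\iota$ by a binary tree of depth two, and let the last gate be its positive part. Its value is within $17M\Delta^2$ of $g$, and so exceeds $\nu$.

Each admissible derivative of the last gate is a convex combination of numbers $\Psi_\iota'$ for which $\Psi_\iota$ is within $2\nu=M\Delta^2$ of the maximum. These indices have $D_\iota<5\Delta/8$. For them, the last term of $\Psi_\iota$ has derivative zero, so
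$$|\Psi_\iota'-g'|\le M\Delta(1+32\|U'\|_\infty)\le\varepsilon.$$

Finally, multiply $B$ and $\nu$ by $\varsigma$. This multiplies all gate values and admissible derivatives by $\varsigma$. Some $\varsigma=2^{-{\rm poly}}$ gives $\sum_iz_i\le\bar m$. □

### Proof of Lemma 11

Complementarity means $a=(a-S)_+$. Moreover,
$$a-S=Aa+Bx+O(\eta)(1+\|a\|).$$
Forward substitution through the gates amplifies errors by at most $(1+\|A\|_\infty)^n\le2^{\rm poly}$. Hence $\|a-z\|=O(\eta)(1+\|a\|)$, and so $a=z+O(\eta)$.

Put $\theta_i=1$ if $a_i>0$, and $\theta_i=0$ if $S_i>0$. For each remaining index, the hypothesis provides $\theta_i\in[0,1]$ with $(1-\theta_i)a_i'+\theta_iS_i'=O(\eta)$. Since $a-S=Az+Bx+O(\eta)$, and this error is smaller than $\nu$, the slopes are admissible. We have
$$a'=\Theta(a'-S')+O(\eta)=\Theta(Aa'+Bx')+O(\eta)(1+\|a'\|).$$
Forward substitution gives $a'=z'+O(\eta)$ as before. □

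## Appendix C. Proofs for Section 5

### Proof of Proposition 13

*Step 1: the solution for the circuit block.* Train on $P$, and put $a_j=4\gamma\rho^2\alpha_j\in[0,\tau]$. By (5), in $C^1(\mathcal B)$,
$$\frac{\kappa_{ij}}{4\gamma\rho^2}=e^{-\gamma(t_i-t_j)^2}\langle u_i,u_j\rangle+O_\eta(\rho^2).$$
The error remains negligible after multiplication by $\eta^{-2n}$.

Consider the modified problem in which $a_{n+1}=a_{n+2}=\tau$, the variable $a_0$ is unconstrained, and the gate variables $a=(a_1,\dots,a_n)$ satisfy only $a\ge0$. It has a unique solution, because the points of $P$ are distinct. Put
$$\hat w=\sum_{j=0}^na_ju_j+\tau u_{n+1}+\tau e^{-\gamma}u_{n+2}.$$
Up to the kernel error above, the classifier has value $\langle\hat w,u\rangle$ at the positive point of a dipole $(0,u)$. The coordinates of $\hat w$ satisfy
$$\hat w_0\simeq R\sum_{j=0}^na_j,\qquad\eta^{-j}\hat w_j\simeq a_j\ \ (j\in[n]),\qquad R\hat w_{n+1}\simeq x_1,\qquad R\hat w_{n+2}\simeq x_2.$$
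Use the optimality condition $s_0=0$ to eliminate $a_0$. Then $R\hat w_0\simeq1$, and
$$a_0\simeq R^{-2}-\sum_{i=1}^na_i,\qquad S_i:=\eta^{-2i}s_i\simeq\eta^{-2i}\langle\hat w,u_i-u_0\rangle\simeq(La-Bx)_i.\tag{9}$$
In the same way, $1+s_{n+1}\simeq1+s_{n+2}\simeq\tau/R^2$ and $f_*^P\simeq M_0+M_1a_n$.

The remaining optimality conditions are $0\le a\perp S\ge0$. Lemma 11 gives $a=z+O(\eta)$. Since $\sum_iz_i\le1/(2R^2)$ and $2/R^2\le\tau\le R^2/2$, the anchor is free, all gates are below $\tau$, and both sources have $s<0$. The modified solution therefore solves the original reduced problem.

Training on $V$ gives multipliers $(C,C)$ and $f^V=0$, for all $C,\gamma>0$. Hence
$$\mathcal E=(1-f_*^P)_++(1+f_*^P)_+-2=(|f_*^P|-1)_+.$$
This proves the assertions about $\mathcal E$ in (i).

Every split contains a free anchor, and no labelled point is repeated. The validation margins $y_jf(X_j)$ are $\pm f_*^P$, $0$, or $\pm e^{-\gamma t^2}m_r$, and none of these equals $1$. So the point constructed in Proposition 12 is regular, and hence unique.

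*Step 2: symmetrizing a variation.* A variation need not treat the two points of a dipole alike. Fix a split, and let $\bar\alpha'_j$, $\bar\delta_j$ and $\bar s'_j$ denote averages over the two points of dipole $j$.

For arbitrary multipliers and bias, and for any dipole $i$,
$$\tfrac12\big(f(X_i^+)-f(X_i^-)\big)=\sum_j\kappa_{ij}\,\tfrac12(\alpha_j^++\alpha_j^-).$$
So the averages obey the linearized equations of the reduced problems, and they determine $\mathcal E'$. By (3), $\bar\delta_j=0$ if $s_j\ne0$, and $\bar s'_j=0$ if $j$ is free. We claim that
$$\bar\delta_j\bar s_j'>0\quad\Longrightarrow\quad\begin{cases}\bar s_j'=O_\eta(\rho)&\text{if }t_j=0,\\ \bar\delta_j=O_\eta(1/\rho)&\text{if }t_j\ne0.\end{cases}\tag{10}$$

Write $f'=W+Z+b'$, where, summing over training points,
$$W=\sum_j\delta_jy_jK(X_j,\cdot),\qquad Z=C'\sum_{\alpha_j=C}y_jK(X_j,\cdot)+\gamma'\sum_j\alpha_jy_j\,\partial_\gamma K(X_j,\cdot).$$
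The map $X\mapsto K(X,\cdot)\in\mathcal H$ is smooth. Its derivatives of order at most three, in unit directions, have norms bounded in terms of $\gamma$ alone. Also $\partial_\gamma K=-(\Delta_XK+2\gamma lK)/(4\gamma^2)$, where $\Delta_X$ is the Laplacian in $X$.

Thus $Z$ is a sum of differences over dipoles, each of norm $O_\eta(\rho)$ and with coefficient $O(\rho^{-2})$. This gives $\|Z\|=O_\eta(1/\rho)$. Points at the upper bound come in dipoles, so $y^\top\delta=0$. Therefore
$$\langle W,W+Z\rangle=\sum_j\delta_js_j'\le0,\qquad\text{so}\qquad\|W\|\le\|Z\|=O_\eta(1/\rho).$$

Suppose $t_j=0$, so that $X_j^-=-X_j^+$. The function $Z$ takes opposite values at these two points. Taylor's theorem gives
$$s_j'^+-s_j'^-=W(X_j^+)+W(-X_j^+)+2b'=2W(0)+2b'+O_\eta(\rho).$$
The left side vanishes at a free anchor, so it is $O_\eta(\rho)$ for every such $j$. If $s_j'^+s_j'^->0$, then (3) gives $\bar\delta_j\bar s_j'\le0$. Otherwise $|\bar s_j'|\le|s_j'^+-s_j'^-|=O_\eta(\rho)$.

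Suppose $t_j\ne0$. Let $t(X)$ be the $t$-coordinate of the copy containing $j$. The function $\varphi(X)=t(X)e^{-\gamma\|X\|^2}$ is a multiple of a first derivative of the kernel, so it has bounded norm in $\mathcal H$. It vanishes at all training points except $X_j^\pm$. Hence
$$(\delta_j^+-\delta_j^-)\,\varphi(X_j^+)=\langle W,\varphi\rangle=O_\eta(1/\rho).$$
If $\delta_j^+\delta_j^->0$, then (3) gives $\bar\delta_j\bar s'_j\le0$. Otherwise $|\bar\delta_j|\le|\delta_j^+-\delta_j^-|=O_\eta(1/\rho)$. This proves (10).

*Step 3: variations of the circuit block.* When training on $P$, the sources have $\bar\delta=0$, so $a'_{n+1}=a'_{n+2}=\tau'$. The anchor has $\bar s_0'=0$. The averaged variation therefore respects the eliminations that led to (9).

A gate with $a_i=0$ has $a_i'=4\gamma\rho^2\bar\delta_i$. By (10), the hypotheses of Lemma 11 hold. Hence $(f_*^P)'=M_1z_n'+O(\eta)$.

When training on $V$, all four points have $s=-1$ and thus $\alpha'=C'$. Their contributions cancel. The other splits have no validation points in this copy. This proves (i).

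*Step 4: variations of pair blocks.* In either of the two relevant splits, the validation margin is $\pm e^{-\gamma t^2}(1+s)$. Here $1+s=\kappa\alpha$ belongs to the single training dipole, and $\kappa=1-e^{-4\gamma\rho^2r^2}$. We have
$$\bar s'=\kappa\bar\delta+\Upsilon,\qquad|\Upsilon|\le\kappa\lambda+C\,\partial_\gamma\kappa\le r^2(\gamma+c).$$
If $\bar\delta\bar s'\le0$, then $|\bar s'|\le|\Upsilon|$. Otherwise, by (10), either $\bar s'$ or $\kappa\bar\delta$ is $O_\eta(\rho)$. In all cases $|\bar s'|\le r^2(\gamma_2+c_2)+1$, which proves (ii).

For $r=R$ we have $C\kappa>1$, so the dipole is free and $s=\bar s'=0$. Together with (6), this proves (iii). □

### Proof of Theorem 8

We examine the splits of the data set of Section 5.2. No labelled point is repeated.

A padding pair in a validation fold uses a coordinate that no training point uses. So $f$ takes the same value at its two points, and so does $f'$. If $|f|<1$ there, the pair has total loss $2$ and variation zero.

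*Split 1.* Put $\alpha=\bar\alpha$ on the padding points, $\alpha=C$ on both copies of $X_*$, and $b=0$. This solves (1), and $f$ vanishes on fold 1. Every index is free or has $s_j\ne0$, so the only variation is the ordinary derivative. The total loss is $n+6$ and its variation is zero.

*Splits $3,\dots,k$.* Let $\alpha^0$ equal $\bar\alpha$ on the anchors and padding points, $C$ on the sources and both copies of $X_*$, and $0$ on the gates. This is dual feasible.

At $(w^0,0)$, the anchors and padding points have $s=0$. The gates and the positive copy of $X_*$ have $s=O(\rho^2)$. The other training points have $s<0$ and $\alpha^0=C$. So the gap (2) is $O(\rho^2)$, and it is no larger at a primal solution $(w,b)$. This gives $\|w-w^0\|=O(\rho)$ and $s_0=O(\rho^2)$, and hence $b=O(\rho)$.

Since $w^0$ vanishes at the validation points, $f=O(\rho)$ there. The total loss is again $n+6$, with variation zero.

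To find a free index, pair $w-w^0$ with the function $t_1(t_1-d)e^{-\gamma\|X\|^2}$. It has bounded norm in $\mathcal H$ and vanishes at every training point except $X_-$. Thus $\alpha_-=\bar\alpha+O(\rho)$, and $X_-$ is free.

*Split 2.* Consider the modified dual problem in which the sources are fixed at $C$, the anchors and padding points have no bounds, and the gate multipliers $a=(\alpha_1,\dots,\alpha_n)$ satisfy only $a\ge0$. It has a unique solution.

The anchors and padding points are the vertices of a cross-polytope. Their kernel matrix has all eigenvalues at least $(1-e^{-2\gamma d^2})^2$. At these points the sources cancel exactly, and $K(X_i,\cdot)=e^{-\gamma\rho^2\|v_i\|^2}K(X_0,\cdot)$.

Use $y^\top\alpha=0$ and the equations $s=0$ at these points to eliminate their multipliers and $b$. Up to affine functions of $a$ with coefficients $O(\rho^2)$ in $C^1(\mathcal B)$, we obtain
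$$b=0,\qquad\alpha_0+\sum_ia_i=\alpha_-=\bar\alpha,\qquad\alpha_j=\bar\alpha\ \text{ at padding points.}$$

For $v$ in the span of $e_1,\dots,e_{n+2}$, we have the exact identity
$$w(X_0+v)=e^{-\gamma\|v\|^2}\Big(w(X_0)+\sum_j\alpha_jy_jK(X_0,X_j)\big(e^{2\gamma\langle v,X_j\rangle}-1\big)\Big).$$
Here $w(X_0)=1-b$. Put $v=\rho u$ and $\hat w=\sum_ia_iv_i+x_1e_{n+1}+x_2e_{n+2}$. Expanding gives
$$\frac{f(X_0+\rho u)-1}{2\gamma\rho^2}=\langle\hat w,u\rangle-\frac{\|u\|^2}2,$$
up to an affine function of $a$ with coefficients $O_\eta(\rho^2)$ in $C^1(\mathcal B)$.

We have $\eta^{-j}\hat w_j\simeq a_j$ for $j\in[n]$, $\hat w_{n+1}\simeq x_1$, $\hat w_{n+2}\simeq x_2$, and $\eta^{-2i}\|v_i\|^2=1+O(\eta^2)$. Take $u=v_i$ and $u=\eta^{n+1}e_n$, and recall that $B_{i0}=\frac12$. This yields
$$S_i:=\frac{s_i}{2\gamma\rho^2\eta^{2i}}\simeq(La-Bx)_i,\qquad\frac{f(X_*)-1}{2\gamma\rho^2\eta^{2n+1}}\simeq a_n.$$

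Lemma 11 gives $a=z+O(\eta)$. Since $\sum_iz_i\le\frac34$ and $1<\bar\alpha<c_1$, the anchors and padding points are free, and the gates are below $C$. At the sources and at the padding points of fold 2, we have $f=O(\rho^2)$. So the modified solution satisfies (1). Moreover $f(X_*)>1$, and the feasible point is regular.

By (3), every variation respects the eliminations above and satisfies the hypotheses of Lemma 11. Summing over all splits gives
$$F=1+\frac{f(X_*)-1}N=1+\frac{2\rho^2\eta^{2n+1}}N\big(\gamma z_n+O(\eta)\big),$$
$$F'=\frac{2\rho^2\eta^{2n+1}}N\big(\gamma'z_n+\gamma z_n'+O(\eta)\big).$$
The network approximates $\varsigma\gamma_2g/\gamma$. Hence (4) holds for $1+\beta g$ with accuracy $\beta\varepsilon$, where $\beta=2\varsigma\gamma_2\rho^2\eta^{2n+1}/N$. □

## Appendix D. Proofs for Section 6

### Proof of Theorem 15

Translate an instance of (H2) to $\mathcal B$, and add a constant to obtain a target $g\ge1$. Apply Theorem 8 with $\varepsilon=\varepsilon_0/4$. Put $\varepsilon_1=\min\{\beta\varepsilon_0/4,\ \varepsilon_0/(8\Lambda)\}$. Then any $\xi$ as in the theorem is an $(\varepsilon_0/2)$-KKT point of $g$.

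Move each coordinate of the output that is within $\varepsilon_1$ of a side of $\mathcal B$ onto that side. The resulting point lies in $\mathcal B$ and is within $3\varepsilon_1$ of $\xi$. It also lies on every side that contains $\xi$. It is therefore an $\varepsilon_0$-KKT point. □

### Proof of Theorem 16

*Membership.* We first show that $\Phi$ can be approximated in polynomial time to any given number of bits. Replace $Q$ by a close rational positive semidefinite matrix, and solve the resulting convex quadratic program exactly (Kozlov et al., 1980). This gives an almost optimal dual point. By (2), it approximates the optimal $w$, and hence all the values $w(X_j)$.

Let $N_+$ be the number of positive training points. For fixed $w$, the training hinge loss has slope
$$-N_++\#\{j:\ y_j-w(X_j)<b\}$$
in $b$. So the optimal biases form the interval between the $N_+$th and $(N_++1)$st smallest of the numbers $y_j-w(X_j)$. Minimizing the validation loss over this interval expresses $\Phi$ as an efficiently computable Lipschitz function of the values $w(X_j)$.

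Let $\tilde\Phi$ be a deterministic approximation with error at most $\varepsilon_1/2$. Consider the points of the box that lie on the grid of width $\Delta$ through $(C_0,\gamma_0)$ and satisfy $\tilde\Phi\le\tilde\Phi(C_0,\gamma_0)$. Local minimization of $\tilde\Phi$ over these points is a PLS problem, and each of its solutions solves ours.

*Hardness.* Use the data set and starting point of Theorem 14, with the box $\{(\lambda c,\gamma):\xi\in\mathcal B\}$. Put $\Delta=1/(1000T^2\Lambda)$ and $\varepsilon_1=\Delta/\lambda$.

A solution has $\Phi<1$, so by (7) all four of its neighbours lie in the box. In the coordinates $\xi$, the four one-sided difference quotients of $\Phi$ are at least $-1$. The function $\Phi-g/41$ is $K_0$-Lipschitz, and $\nabla g$ is $T^2\Lambda$-Lipschitz. Hence $|\partial_ig(\xi)|\le41(2+K_0)$ for $i=1,2$. It follows that
$$\|\nabla G(T\xi)\|\le116(2+K_0)/T\le\varepsilon_0.\qquad\square$$

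### Proof of Proposition 17

For the linear kernel, the feasible set is a finite union of rational polyhedra, each with a description of polynomial size. After adding variables for the hinge terms, the epigraph of $\Phi$ is a union of projections of such polyhedra. Thus $\Phi$ is lower semicontinuous and piecewise affine.

Facet complexity and vertex complexity are polynomially related (Schrijver, 1986, Theorem 10.2). We can therefore compute an integer $\Gamma$, of polynomial bit length, such that every breakpoint is a fraction with numerator and denominator at most $\Gamma$. Call these fractions, including $0$, *candidates*. Since $\Phi\ge0$, it is nondecreasing beyond $\Gamma$. Put $\Phi=+\infty$ on $(-\infty,0)$.

The procedure in the previous proof now evaluates $\Phi$ exactly for $C>0$. The value $\Phi(0)$ is obtained by minimizing over constant classifiers.

Start with $\Delta=\Gamma+C_0+1$. Let $m$ be the better of $C_0$ and $C_0+\Delta$. Then
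$$\Phi(m)\le\min\{\Phi(C_0),\ \Phi(m-\Delta),\ \Phi(m+\Delta)\}.$$
Halve $\Delta$, and replace $m$ by the best of $m$ and $m\pm\Delta$. This preserves the inequality. After polynomially many steps, $2\Delta<\Gamma^{-2}$. The interval $I=[m-\Delta,m+\Delta]$ then contains at most one candidate, which can be found by continued fractions. The minimum of $\Phi$ on $I$ is attained at an interior point.

If no candidate is interior to $I$, then $\Phi$ is affine on the interior and hence constant there, so $m$ is a local minimizer. Otherwise, let $r$ be the interior candidate. Either $r$ minimizes $\Phi$ on $I$, or $\Phi$ is constant and minimal on one side of $r$. In the latter case, lower semicontinuity shows that $r$ is a minimizer too. □
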